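# Patterns, Phases, and the Limits of Uniqueness in Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson, Kalai and Smorodinsky (1997) argue that, under a mixing condition, the tail field gives essentially the only representation of a process by learnable patterns, where learning means merging of one-step forecasts. We determine when this uniqueness holds for stationary finite-state processes whose ergodic components follow continuous, strictly positive forecasting rules. It holds if and only if the rule almost surely has a single phase. Moreover, there is one representation by learnable patterns in which almost every type forecasts every phase of its rule. The 1997 uniqueness theorem is therefore false, even for a stationary process with trivial tail. For arbitrary stationary finite-state processes and learnable types with trivial tails, the expected fraction of dates on which a type disagrees with the tail field tends to zero. It can do so arbitrarily slowly, even under exponential β-mixing.

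## 1 Introduction

A Bayesian model describes a process in two stages: nature draws a type, and the type generates the data. Many models yield the same process. Jackson, Kalai and Smorodinsky (1997), henceforth JKS, choose among them by imposing two requirements. Types should be *learnable*, so that an observer eventually forecasts the next outcome as if she knew the type. Types should also be *patterns*, so that early outcomes are of no use for distant forecasts once the type is known.

Their main theorem says that, for an asymptotically mixing process, all such models make the same distant forecasts as the model whose types are given by the tail field. We ask how far this conclusion holds.

**A coin example.** Toss a fair coin in rounds. Round $k$ consists of $3^k$ tosses, followed by $9^k$ repetitions of their majority. The rounds are independent, so the tail field is trivial and forecasts 1/2 at every date.

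Now let the type be the list of all the majorities. Each type is a pattern. It is also learnable, because the majority of many tosses says little about any one toss. Yet the type knows in advance the outcomes on a set of dates of density one.

This example contradicts the theorem, but it is not stationary and it has long deterministic stretches. Our main result identifies what goes wrong for well-behaved processes.

**Phases.** Suppose the process is stationary and each outcome is drawn according to a time-invariant rule, which the observer need not know. The rule gives every outcome positive probability and depends continuously on the past. This covers exchangeable tosses of nondegenerate coins, as well as Markov chains with unknown order and unknown positive transitions. A *phase* of the rule is any law on doubly infinite sequences that obeys it.

We show that the distant forecasts of learnable patterns are always phases of the rule, and that all phases occur in a single representation. Uniqueness thus holds exactly when there is no phase transition. Even a phase that is singular to the actual process destroys uniqueness.

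The reason is that the process makes rare excursions that resemble the other phase. An excursion can be brought about, at a prescribed date, by very small changes in many one-step probabilities. A type can therefore know the dates of some excursions and still have a vanishing advantage in one-step forecasting.

**What survives.** For every stationary finite-state process, learnable types with trivial tails agree with the tail field on average over dates. We show that no rate of convergence is possible in this statement.

**Relationship to earlier work.** Al-Najjar and Shmaya (2014) study the existence side of the JKS theory. They show that the tail field of a stationary process need not be learnable, but is always learnable along a set of dates of density one. We know of no earlier analysis of when uniqueness fails.

Our rules are the chains with complete connections of Doeblin and Fortet (1937), also called $g$-functions. Bramson and Kalikow (1993) discovered that they can have several phases. Johansson, Öberg and Pollicott (2012) and Berger, Hoffman and Sidoravicius (2018) locate the critical exponent for the decay of memory. We use these results as they stand. Our contribution is the equivalence between phase transitions and non-uniqueness of learnable patterns, together with the bounds on the frequency of disagreement.

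Numbered statements of JKS refer to the 1997 paper, whose definitions we use. We make no claim about the reformulated theorem in the journal version (1999).

## 2 An Overview

Let $A$ be a finite set with at least two elements, and let $\mu$ be the law of a process $X_1,X_2,\dots$ with values in $A$. Write
$$H_t=\sigma(X_1,\dots,X_t),\qquad F_{\ge n}=\sigma(X_n,X_{n+1},\dots),\qquad \mathcal T=\bigcap_nF_{\ge n},$$
and $F=F_{\ge1}$. For a law $\nu$, let $\nu[n,\ell]$ be the distribution of $(X_{n+1},\dots,X_{n+\ell})$. The total variation distance is $\|p-q\|=\sup_C|p(C)-q(C)|$.

### Representations

A *representation* is a measurable decomposition $\mu=\int\mu_\theta\,d\lambda(\theta)$. We call $\theta$, or $\mu_\theta$, a *type*. "Almost surely" refers to the joint law of the type and the outcomes.

A $\sigma$-field $G\subset F$ gives a representation by the conditional laws $\mu_G^\omega$. We identify $\sigma$-fields that agree up to null sets, so $G$ may be taken countably generated.

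### Learning and Patterns

**Definition:** A representation is *learnable* if, almost surely,
$$\|\mu_\theta(X_{t+1}\in\cdot\mid H_t)-\mu(X_{t+1}\in\cdot\mid H_t)\|\to0 .$$

This is merging in the sense of Kalai and Lehrer (1994).

**Definition:** A law $\nu$ is a *pattern* if, for all $t$ and $\ell$,
$$\|\nu(\cdot\mid H_t)[n,\ell]-\nu[n,\ell]\|\to0\quad\nu\text{-a.s. as }n\to\infty.$$
It is a *strong pattern* if the convergence is uniform over all events in $F_{\ge n}$, or equivalently if $\nu$ has trivial tail. A representation is *natural* if it is learnable and almost every type is a pattern.

All the types that we construct are strong patterns.

### Uniqueness

**Definition:** *Uniqueness holds* for $\mu$ if every natural representation satisfies, for every $\ell$,
$$\|\mu_\theta[n,\ell]-\mu_{\mathcal T}^\omega[n,\ell]\|\to0\quad\text{a.s. as }n\to\infty .$$

For $\sigma$-fields, this is the asymptotic informational equivalence of JKS. Their Theorem 3 asserts it for every natural $\sigma$-field of an asymptotically mixing process. A process with trivial tail remains mixing after conditioning on any finite history, so it meets their hypothesis.

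**Example:** For the coin process of the introduction, the $\sigma$-field generated by the majorities is natural and is not equivalent to the tail field. The appendix verifies this.

The step that fails in the JKS proof is Lemma 10, which is used to extend one-step merging uniformly to all later dates. In the example, the observer always assigns probability 1/2 to the majority of a later round, while the type knows it.

### Our Goal

Section 3 characterizes uniqueness for stationary processes with fading memory. Section 4 bounds the frequency of disagreement for general stationary processes. Proofs are in the appendix.

## 3 Rules and Phases

A *past* is a sequence $x=(\dots,x_{-1},x_0)$ of outcomes. Pasts carry the product topology.

**Definition:** A *rule* is a continuous map $g$ from pasts to strictly positive distributions on $A$. Its *memory at distance $m$* is
$$v_m(g)=\sup\{\|g(x)-g(y)\|: x\text{ and }y\text{ end in the same }m\text{ outcomes}\}.$$

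By compactness, $v_m(g)\to0$, and the probabilities $g(a\mid x)$ are bounded away from zero.

**Definition:** A *phase* of $g$ is a law $\nu$ on $A^{\mathbb Z}$ such that
$$\nu(X_{t+1}\in\cdot\mid X_{\le t})=g(X_{\le t})\quad\text{for all }t\in\mathbb Z.$$
The set of phases is denoted $\Phi(g)$.

The set $\Phi(g)$ is nonempty, compact and closed under shifts. An individual phase need not be stationary.

**Definition:** A stationary $\mu$ has *fading memory* if almost every ergodic component of its two-sided extension is a phase of some rule.

The rule may differ across components, and no uniform bounds are imposed. It is determined by the limiting frequencies of finite words, so we regard $g$ as a random, tail-measurable rule.

**Definition:** A law $\nu$ on $A^{\mathbb Z}$ is a *long-run forecast* of a type if there are dates $n_k\to\infty$ such that $\mu_\theta[n_k+i,\ell]\to\nu[i,\ell]$ for all $i\in\mathbb Z$ and $\ell\ge1$.

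Our main result identifies the long-run forecasts that learnable patterns can make.

**Theorem 1:** Let $\mu$ be stationary with fading memory.

(a) The tail field is natural. In every natural representation, $g$ is almost surely a function of the type, and all long-run forecasts of the type belong to $\Phi(g)$.

(b) There is a learnable $\sigma$-field $G\subset F$, whose types are strong patterns, such that the set of long-run forecasts of $\mu_G^\omega$ is almost surely all of $\Phi(g)$.

**Theorem 2:** Let $\mu$ be stationary with fading memory. Uniqueness holds for $\mu$ if and only if $g$ almost surely has exactly one phase. When uniqueness fails, it fails for a $\sigma$-field whose types are strong patterns.

Known results on phases now show how much memory is compatible with uniqueness.

**Corollary:** Among stationary processes with fading memory:

(a) Uniqueness holds whenever $v_m(g)=o(m^{-1/2})$ almost surely.

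(b) For every $\alpha<1/2$, uniqueness fails for some process with four outcomes and $v_m(g)=O(m^{-\alpha})$.

(c) Uniqueness fails for some process with two outcomes and trivial tail.

## 4 The Frequency of Disagreement

In the coin example, the type disagrees with the tail field at almost all dates. Stationarity rules this out for strong patterns, with no assumption on memory.

**Theorem 3:** Let $\mu$ be stationary. For every learnable representation by strong patterns and every $\ell$,
$$\frac1N\sum_{n=0}^{N-1}E\,\|\mu_\theta[n,\ell]-\mu_{\mathcal T}^\omega[n,\ell]\|\to0 .$$

This cannot be improved to any rate, even when the process mixes quickly. Recall that the β-mixing coefficient $\beta(k)$ of a stationary process is the total variation distance between the joint law of $(X_{\le0},X_{\ge k})$ and the product of its marginals.

**Theorem 4:** For every $\varepsilon\in(0,1)$ there is a stationary process on $\{0,1\}$, with $\mu(X_1=1)<\varepsilon$ and exponentially decaying $\beta(k)$, that has the following property.

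For every sequence $\varepsilon_N\to0$ there is a learnable representation by strong patterns in which almost every type has an infinite set of dates $D_\theta$ satisfying

1. $|D_\theta\cap[1,N]|\ge\varepsilon_NN$ for all large $N$, and
2. $\mu_\theta(X_n=1)\to1$ as $n\to\infty$ in $D_\theta$.

The tail field of this process is trivial, and forecasts less than $\varepsilon$ at every date. Unlike the types in Theorems 1 and 2, the types in Theorem 4 use auxiliary randomization. We do not claim that they come from a sub-$\sigma$-field of $F$.

## 5 Additional Remarks

Mixing that is uniform over histories does restore uniqueness. Suppose that
$$\|\mu(\cdot\mid H_{n-m})[n,\ell]-\mu[n,\ell]\|\le\phi(m)\quad\text{a.s.}$$
for all $n\ge m$ and all $\ell$, where $\phi(m)\to0$. Then the tail is trivial. Replacing the type's one-step forecasts by the observer's, from date $n-m$ on, gives
$$\|\mu_\theta[n,\ell]-\mu[n,\ell]\|\le\phi(m)+\sum_{t=n-m}^{n+\ell-1}E_\theta\|\mu_\theta(X_{t+1}\in\cdot\mid H_t)-\mu(X_{t+1}\in\cdot\mid H_t)\|.$$
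For a learnable representation, the sum vanishes as $n\to\infty$. Thus $\phi$-mixing at any rate suffices for uniqueness, while by Theorem 4 exponential β-mixing does not.

Nonstationary phases cannot be omitted from Theorem 2. Berger, Conache, Johansson and Öberg (2023, Theorem 5) construct a rule with several phases, only one of which is stationary. Uniqueness fails for that stationary process, although no other stationary process obeys its rule.

We leave open the characterization of uniqueness for stationary processes without fading memory.

## Appendix: Proofs

For stationary $\mu$, let $P$ be its two-sided extension, enlarged as needed to carry types. Let $\tau$ be the shift, so that $X_t\circ\tau=X_{t+1}$, and let $\mathcal P_t=\sigma(X_{\le t})$. We use four standard facts.

**Fact A** (Rokhlin and Sinai (1961)). For a stationary finite-state process, $\mathcal T=\bigcap_t\mathcal P_t$ up to null sets. This $\sigma$-field is shift-invariant and contains the invariant events.

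**Fact B** (see Blackwell and Dubins (1962)). If $0\le Y_t\le1$ and $\mathcal K_t\uparrow\mathcal K_\infty$, then almost surely
$$\limsup_t E[Y_t\mid\mathcal K_t]\le E[\limsup_t Y_t\mid\mathcal K_\infty].$$

**Fact C.** Suppose that, for each finite history $h$, $P(h\mid\theta,F_{\ge n})\to P(h\mid\theta)$ in probability along a subsequence. Then almost every type is a strong pattern.

Indeed, the full sequence converges almost surely by reverse martingale convergence. For all $C\in F_{\ge n}$,
$$|\mu_\theta(h\cap C)-\mu_\theta(h)\mu_\theta(C)|\le E_\theta|\mu_\theta(h\mid F_{\ge n})-\mu_\theta(h)|,$$
and the right side tends to zero. In particular, the types of the tail field are strong patterns.

**Fact D.** If $W$ takes $d$ values and $M_t(w)=P(W=w\mid\mathcal K_t)$ for a filtration $(\mathcal K_t)$, then
$$P\bigl(\inf_tM_t(W)<c\bigr)\le dc.$$
To see this, stop each $M_t(w)$ when it first falls below $c$. For a filtration indexed by $\mathbb Z$, start at a finite date and let that date tend to $-\infty$.

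### The Example

Let $V_k$ be the majority in round $k$. Given all the $V_k$, the rounds remain independent, so each type has trivial tail.

Let $M_j(v)$ be the probability that $V_k=v$, given the first $j$ tosses of round $k$. The bound on the largest binomial probability gives
$$|M_{j+1}(v)-M_j(v)|\le C(3^k-j)^{-1/2}$$
for either value of the next toss.

By Fact D and Borel–Cantelli, almost surely $\min_jM_j(V_k)\ge k^{-2}$ for all large $k$. The probability that the majority is still undecided when $k^6$ tosses remain is $O(k^63^{-k/2})$, which is also summable.

By Bayes' rule, the type gives each value of the next toss probability $M_{j+1}(V_k)/(2M_j(V_k))$, with $M_{j+1}$ evaluated at that value. For large $k$, this is $1/2+O(1/k)$ before the last $k^6$ tosses and exactly $1/2$ during them. On repeated dates, the type and the observer are both certain. Hence the representation is learnable.

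On those dates the type's unconditional forecast is 0 or 1, while that of the tail field is 1/2. ∎

### Proof of Theorem 1(a)

Under fading memory, $g$ is the uniform limit of the conditional probabilities of the ergodic component given the last $m$ outcomes. These are ratios of limiting frequencies. Thus $g$ is measurable and shift-invariant, and by Fact A,
$$P(X_{t+1}\in\cdot\mid\mathcal P_t)=g(X_{\le t}).$$

The following lemma is a Bayesian form of a known estimation result; compare Morvai and Weiss (2005).

**Lemma 1:** For $\mathcal K_t=H_t$, and also for $\mathcal K_t=H_t\vee\mathcal T$,
$$\|P(X_{t+1}\in\cdot\mid\mathcal K_t)-g(X_{\le t})\|\to0\quad\text{a.s.}$$

**Proof:** Fix $m$. Let $\hat p_t$ be the empirical distribution, within dates $1,\dots,t$, of the outcomes that followed earlier occurrences of the last $m$ outcomes. Define it arbitrarily if there are none.

Every word has positive limiting frequency. The ergodic theorem therefore gives
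$$\limsup_t\|\hat p_t-g(X_{\le t})\|\le v_m(g).$$
Now $\hat p_t$ is $\mathcal K_t$-measurable, and $P(X_{t+1}\in\cdot\mid\mathcal K_t)=E[g(X_{\le t})\mid\mathcal K_t]$. Since $v_m(g)$ is $F$-measurable, Fact B gives
$$\limsup_t\|\hat p_t-P(X_{t+1}\in\cdot\mid\mathcal K_t)\|\le v_m(g).$$
Add the two bounds and let $m\to\infty$. ∎

Lemma 1 and Fact C show that the tail field is natural.

Now take any natural representation. Let $f_w$ be the limiting frequency of a word $w$, which exists $\mu_\theta$-a.s. for almost every $\theta$. Averaging the pattern condition over $n$ gives $E_\theta[f_w\mid H_t]=E_\theta f_w$ for every $t$. Hence $f_w$ is $\mu_\theta$-a.s. constant, and $g$ is a function $g_\theta$ of the type.

Learnability and Lemma 1 imply that the type's one-step forecasts approach $g_\theta(X_{\le t})$. Here the outcomes before date 1 may be replaced by a fixed past, at a cost of at most $v_t(g_\theta)$. Consequently, for every continuous function $f$ of the past and every $a\in A$,
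$$E_\theta\Bigl[f(X_{\le t})\bigl(1_{\{X_{t+1}=a\}}-g_\theta(a\mid X_{\le t})\bigr)\Bigr]\to0 .$$
The integrand is continuous. So under any long-run forecast, the corresponding expectation is zero at every date. That is the definition of a phase. ∎

### Proofs of Theorem 1(b) and Theorem 2

We first steer the process to a given phase by small changes in its one-step probabilities. We then realize the steered law by conditioning on a signal, make the signal a function of finitely many outcomes, and combine infinitely many such signals.

The first step is a coupling in the tradition of Doeblin and Fortet (1937).

**Lemma 2:** Let $g$ be a rule whose probabilities are all at least $\gamma$. Let $\nu\in\Phi(g)$, let $x$ be a past, and let $m,L,\ell\ge1$. There is a law $Q$ on $A^{L+\ell}$, Borel in $(g,\nu,x)$, such that:

(i) for every $a\in A$ and every word $h$ of length less than $L+\ell$,
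$$Q(a\mid h)\ge\gamma\quad\text{and}\quad\Bigl|\log\frac{Q(a\mid h)}{g(a\mid xh)}\Bigr|\le\frac{v_m(g)}{\gamma};$$

(ii) $\|Q[L,\ell]-\nu[0,\ell]\|\le(1-\gamma^m)^{\lfloor L/m\rfloor}$.

**Proof:** Let $Y$ have the law $\nu$ delayed by $L$ dates. This law is again a phase.

Start a process $X'$ from the past $x$. Draw $X'_{t+1}$ from $g(X'_{\le t})$, using fresh randomness, until $X'$ and $Y$ have agreed on $m$ consecutive positive dates. From then on, let $X'$ copy $Y$. Let $Q$ be the law of $(X'_1,\dots,X'_{L+\ell})$. Its probabilities are finite sums of products of values of $g$ and cylinder probabilities of $\nu$, so they are Borel.

Given $(X'_{\le t},Y_{\le t})$, the law of $X'_{t+1}$ is $g(X'_{\le t})$ before copying begins and $g(Y_{\le t})$ afterwards. In the second case, the two pasts end in the same $m$ outcomes. Averaging shows that $Q(a\mid h)$ is at least $\gamma$ and within $v_m(g)$ of $g(a\mid xh)$. This gives (i).

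Before copying begins, each date produces agreement with conditional probability at least $\gamma$. So copying fails to begin by date $L$ with probability at most $(1-\gamma^m)^{\lfloor L/m\rfloor}$. This gives (ii). ∎

The next lemma applies the splitting of Aumann and Maschler (1995) to successive blocks of dates.

**Lemma 3:** Consider finitely or infinitely many disjoint finite blocks of consecutive dates, in increasing order, with block $i$ starting at date $t_i+1$. Let $Q_i$ be a $\mathcal P_{t_i}$-measurable law for block $i$, with density $Z_i$ relative to its true conditional law. Suppose that $\eta_iZ_i\le\delta_i\le1/2$ for positive constants $\eta_i,\delta_i$.

Given $X$, draw independent *flags* $\xi_i\in\{0,1\}$ with $P(\xi_i=1\mid X)=\eta_iZ_i$. Then:

(i) The flags are independent, with $P(\xi_i=1)=\eta_i$. The sequence $(\xi_j)_{j\ge i}$ is independent of $\mathcal P_{t_i}\vee\sigma(\xi_j:j<i)$.

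(ii) Given $\mathcal P_{t_i}$ and all the flags, block $i$ has law $Q_i$ if $\xi_i=1$. If $\xi_i=0$, its one-step probabilities are the true ones multiplied by factors in $[1-\delta_i,(1-\delta_i)^{-1}]$.

**Proof:** Earlier flags are conditionally independent of later outcomes given $\mathcal P_{t_i}$, and $E[Z_i\mid\mathcal P_{t_i}]=1$. Hence $\xi_i=1$ has probability $\eta_i$ given $\mathcal P_{t_i}$ and the earlier flags. Iterating gives (i).

It follows that, given $\mathcal P_{t_i}$, only $\xi_i$ affects the law of block $i$. By Bayes' rule, the conditional density of the block is $Z_i$ if $\xi_i=1$ and $(1-\eta_iZ_i)/(1-\eta_i)$ otherwise. In the latter case, each one-step factor is a ratio of two conditional expectations of $1-\eta_iZ_i\in[1-\delta_i,1]$. ∎

A *target* is a $\mathcal T$-measurable random element $\nu$ of $\Phi(g)$. Given a target and a length $\ell$, put $q_n=(\nu\circ\tau^n)[0,\ell]$.

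For a finite-valued random variable $W$, write $M_t(w)=P(W=w\mid\mathcal P_t)$ and
$$\rho(W)=\sup_{t\in\mathbb Z}\Bigl|\log\frac{M_{t+1}(W)}{M_t(W)}\Bigr| .$$
By Bayes' rule, this ratio is the factor by which knowing $W$ changes the probability of the realized $X_{t+1}$. Define $\rho_s(W)$ in the same way, using the filtration $\mathcal T\vee\sigma(X_{-s+1},\dots,X_t)$ for $t\ge-s$.

For a finite set of dates $\Lambda$, put
$$e(W)=\min_{n\in\Lambda}\bigl\|P(\cdot\mid\mathcal T,W)[n,\ell]-q_n\bigr\| .$$
Thus $\rho$ measures the effect of $W$ on one-step forecasts, and $e$ is small when $W$ forecasts the target at some date.

**Lemma 4:** For every target, every $\ell$ and every $\delta\in(0,1)$, there are an integer $r$, a set $\Lambda\subset[0,r-\ell]$, and a function $W$ of $(X_{-r},\dots,X_r)$ such that, for all large $s$,
$$P\bigl(\rho_s(W)<\delta,\ e(W)<\delta\bigr)>1-\delta .$$

**Proof:** *Step 1: a randomized signal.* Choose $\gamma>0$ and then $m$ so that the invariant event
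$$\Gamma=\{\min g\ge\gamma,\ v_m(g)\le\gamma\delta/2\}$$
has probability greater than $1-\delta/2$. Choose $L$ so that the bound in Lemma 2(ii) is at most $\delta/2$. Put $K=L+\ell$ and $\eta=\gamma^K\delta/4$, and choose $B$ with $(1-\eta)^B<\delta/2$.

Divide the dates $1,\dots,b=BK$ into $B$ blocks of length $K$. Let $t_i=(i-1)K$, $n_i=t_i+L$ and $\Lambda=\{n_1,\dots,n_B\}$. On $\Gamma$, take $Q_i$ from Lemma 2, with past $X_{\le t_i}$ and phase $\nu\circ\tau^{n_i}$. Off $\Gamma$, let $Q_i$ be the true conditional law. By Fact A, $Q_i$ is $\mathcal P_{t_i}$-measurable. Also $\gamma^K\le Z_i\le\gamma^{-K}$.

Let $W^0$ be the vector of flags from Lemma 3, with $\eta_i=\eta$ and $\delta_i=\delta/4$. Its posterior $M^0_t$ is constant for $t\le0$ and for $t\ge b$. In between, Lemmas 2(i) and 3(ii) bound the one-step factors. Hence $\rho(W^0)\le\delta/2$ almost surely.

On $\Gamma\cap\{\xi_i=1\}$, the law $P(\cdot\mid\mathcal T,W^0)[n_i,\ell]$ is an average of laws within $\delta/2$ of $q_{n_i}$. Therefore
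$$P(e(W^0)<\delta)>1-\delta. \tag{1}$$

The probabilities $\pi_w=P(W^0=w\mid X)$ are $\mathcal P_b$-measurable and bounded below by a positive constant. So the $M^0_t(w)$ are bounded below by the same constant, and almost surely
$$\bigl|\log\bigl(M^0_{t+1}(w)/M^0_t(w)\bigr)\bigr|\le\delta/2\quad\text{for all }t\text{ and all }w. \tag{2}$$

*Step 2: removing the randomization.* We extract the randomness gradually from later outcomes. Partition the real line into consecutive intervals $J_w$ of standard Gaussian measure $\pi_w$. Fix $a\in A$ and put
$$p_t=g(a\mid X_{\le t-1}),\qquad S_j=\frac1{\sqrt N}\sum_{t=b+1}^{b+j}\frac{1_{\{X_t=a\}}-p_t}{\sqrt{p_t(1-p_t)}}\quad(0\le j\le N).$$
Let $W^N=w$ when $S_N\in J_w$, and let $M^N_t$ be its posterior. We claim that, as $N\to\infty$,
$$M^N_b(w)\to\pi_w\ \text{ a.s.},\qquad \sup_{t\ge b}|M^N_{t+1}(w)-M^N_t(w)|\to0\ \text{ in probability}. \tag{3}$$

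Condition on $\mathcal P_b$, which fixes $g$ and the intervals. The summands are then bounded martingale differences with conditional variance one. Let $\psi$ be a bounded function with three bounded derivatives, and put
$$u_j(y)=E\,\psi\bigl(y+\sqrt{1-j/N}\,\zeta\bigr),$$
where $\zeta$ is standard Gaussian. Taylor's formula, as in Lindeberg's proof of the central limit theorem, gives
$$E[u_{j+1}(S_{j+1})\mid\mathcal P_{b+j}]=u_j(S_j)+O(N^{-3/2}).$$
Summing, we obtain $E[\psi(S_N)\mid\mathcal P_{b+j}]=u_j(S_j)+O(N^{-1/2})$, uniformly in $j$ and in the outcomes. Thus $S_N$ is asymptotically standard Gaussian. Moreover, the martingale $E[\psi(S_N)\mid\mathcal P_{b+j}]$ has increments $O(N^{-1/2})$, because $u_j(S_j)$ does.

Now take $\psi$ with values in $[0,1]$, equal to $1_{J_w}$ outside small neighborhoods of the endpoints. This makes $\limsup_NE|\psi(S_N)-1_{J_w}(S_N)|$ as small as we wish. Doob's maximal inequality gives (3) conditionally on $\mathcal P_b$, and hence unconditionally.

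By (3) and Fact D, the terms of $\rho(W^N)$ with $t\ge b$ tend to zero uniformly, in probability. By (3) and Doob's inequality,
$$\sup_{t\le b}|M^N_t(w)-M^0_t(w)|\to0\quad\text{in probability}.$$
Together with (2) and the lower bound on $M_t^0(w)$, this gives $P(\rho(W^N)<\delta)\to1$.

For each $C\in H_b$,
$$P(C\mid\mathcal T,W^N=w)=\frac{E[1_CM_b^N(w)\mid\mathcal T]}{E[M_b^N(w)\mid\mathcal T]}\to P(C\mid\mathcal T,W^0=w)\quad\text{a.s.}$$
Write $e^N_w$ for the $\mathcal T$-measurable value of $e(W^N)$ on $\{W^N=w\}$. Then $e^N_w\to e^0_w$ almost surely, and
$$P(e(W^N)<\delta)=\sum_wE\bigl[M_b^N(w)1_{\{e^N_w<\delta\}}\bigr].$$
By Fatou's lemma and (1), the lower limit of this probability exceeds $1-\delta$. So for some $N$, the function $W^*=W^N$ of the two-sided path satisfies
$$P\bigl(\rho(W^*)<\delta,\ e(W^*)<\delta\bigr)>1-\delta. \tag{4}$$

*Step 3: finitely many outcomes.* Choose functions $W^{(r)}$ of $(X_{-r},\dots,X_r)$, with values in the same finite set, such that $P(W^{(r)}\ne W^*)\to0$. By Doob's inequality, their posteriors converge to those of $W^*$ uniformly in $t$, in probability.

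By Fact D, the posterior of the realized value of $W^*$ is almost surely bounded away from zero. Hence $\rho(W^{(r)})\to\rho(W^*)$ in probability. Likewise $e(W^{(r)})\to e(W^*)$ in probability, since $P(W^*=w\mid\mathcal T)>0$ on $\{W^*=w\}$. Fix $r\ge b$ so that $W=W^{(r)}$ satisfies (4).

It remains to replace $\rho$ by $\rho_s$. Let $M_t$ be the posterior of $W$, and put
$$M_{s,t}(w)=P(W=w\mid\mathcal T,X_{-s+1},\dots,X_t).$$
We show that $\sup_{t\ge-s}|M_{s,t}(w)-M_t(w)|\to0$ in probability as $s\to\infty$. There are three ranges of dates.

- For $t\ge r$ and $s>r$, both posteriors equal $1_{\{W=w\}}$.
- For $-R\le t\le r$, with $R$ fixed, martingale convergence applies, because $\mathcal T\subset\mathcal P_t$.
- For $-s\le t\le-R$, subtract $P(W=w\mid\mathcal T)$ from each posterior. This gives two martingales whose terminal $L^1$ norms are at most $E|M_{-R}(w)-P(W=w\mid\mathcal T)|$. By Fact A, that bound tends to zero as $R\to\infty$. Doob's inequality then applies uniformly in $s$.

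By Fact D again, $(\rho_s(W)-\rho(W))^+\to0$ in probability. The lemma follows from (4). ∎

**Lemma 5:** For any sequence of targets $\nu^k$ and lengths $\ell_k$, there is a learnable $\sigma$-field $G\subset F$ whose types are strong patterns, with the following property. Almost surely there are dates $n_k\to\infty$ such that
$$\bigl\|\mu_G^\omega[n_k,\ell_k]-(\nu^k\circ\tau^{n_k})[0,\ell_k]\bigr\|\to0 .$$

**Proof:** Take $W_k$ and $r_k$ from Lemma 4, with target $\nu^k$, length $\ell_k$ and $\delta=2^{-k}$. The variable $V_k=W_k\circ\tau^{s_k}$ depends on the dates from $a_k=s_k-r_k$ to $b_k=s_k+r_k$. Put $b_0=0$.

Choose the $s_k$ recursively, so large that $a_k>b_{k-1}$, that Lemma 4 applies with $s=s_k$, and that the following holds.

$(*_k)$ For each $\sigma$-field $\mathcal K$ with $\mathcal T\subset\mathcal K\subset F_{\ge a_k}$, with probability at least $1-2^{-k}$,
$$\Bigl|\log\frac{P(h\mid\mathcal K)}{P(h\mid\mathcal T)}\Bigr|\le2^{-k}\quad\text{for all histories }h\text{ of length }b_{k-1}.$$

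This is possible because $P(h\mid\mathcal T)>0$ almost surely, and
$$E|P(h\mid\mathcal K)-P(h\mid\mathcal T)|\le E|P(h\mid F_{\ge a_k})-P(h\mid\mathcal T)|,$$
where the right side vanishes as $a_k\to\infty$. On the event in $(*_k)$, replacing $\mathcal K$ by $\mathcal T$ changes any conditional probability between events of $H_{b_{k-1}}$ by a factor within $\exp(\pm2^{1-k})$.

Let $G_k=\mathcal T\vee\sigma(V_j:j\ge k)$ and $G=G_1$. Note that $G_k\subset F_{\ge a_k}$.

*Learnability.* For $b_{k-1}\le t<b_k$,
$$H_t\vee G=H_t\vee\sigma(V_k)\vee G_{k+1}.$$
Consider the probability that this $\sigma$-field assigns to the realized $X_{t+1}$. By $(*_{k+1})$, replacing $G_{k+1}$ by $\mathcal T$ changes it by a factor within $\exp(\pm2^{-k})$. By Lemma 4 and stationarity, so does then dropping $V_k$. Both statements hold for all these $t$ at once, outside events whose probabilities are summable in $k$.

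Let $R_t$ be the probability of the realized $X_{t+1}$ given $H_t\vee\mathcal T$, divided by its probability given $H_t\vee G$. We have shown that $R_t\to1$ almost surely. The distance between the two forecasts is $E[(1-R_t)^+\mid H_t\vee G]$, which tends to zero by Fact B. Since $\mathcal T$ is learnable, so is $G$.

*Patterns.* Fix a history $h$ and take $k$ large. Apply $(*_k)$ to $\mathcal K=F_{\ge a_k}$ and to $\mathcal K=G_k$. It shows that both $P(h\mid G\vee F_{\ge a_k})$ and $P(h\mid G)$ differ from $P(h\mid\mathcal T,V_1,\dots,V_{k-1})$ by amounts that tend to zero in probability. Fact C applies.

*Forecasts.* Let $Y_k=(X_{a_k},\dots,X_{b_k})$ and $U_k=(V_1,\dots,V_{k-1})$. By $(*_{k+1})$ and Borel–Cantelli, the distance between the laws of $Y_k$ given $G$ and given $(\mathcal T,U_k,V_k)$ tends to zero almost surely.

To remove $U_k$, use Bayes' rule at the realized values:
$$\frac{P(Y_k=y\mid\mathcal T,V_k)}{P(Y_k=y\mid\mathcal T,U_k,V_k)}\bigg|_{y=Y_k}=\frac{P(U_k=u\mid\mathcal T,V_k)}{P(U_k=u\mid\mathcal T,Y_k)}\bigg|_{u=U_k}.$$
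Call this ratio $R'_k$. By two applications of $(*_k)$, it is at least $\exp(-2^{1-k})$ with probability at least $1-2^{1-k}$. The expected distance between the two conditional laws of $Y_k$ is therefore
$$E(1-R'_k)^+\le2^{2-k},$$
which is summable.

Hence the distance between the laws of $Y_k$ given $G$ and given $(\mathcal T,V_k)$ tends to zero almost surely. Finally, Borel–Cantelli gives $e(W_k)\circ\tau^{s_k}<2^{-k}$ for all large $k$. This supplies dates $n_k$ whose windows lie in $[a_k,b_k]$ and have the required forecasts. ∎

**Proof of Theorem 1(b):** The correspondence $g\mapsto\Phi(g)$ has a closed graph and nonempty values in a compact metric space. By Castaing's theorem, there are Borel selections $\nu_1(g),\nu_2(g),\dots$ that are dense in $\Phi(g)$ for every $g$ (Aliprantis and Border (2006), Chapter 18).

Apply Lemma 5 to a list in which every shift of every $\nu_j(g)$ is paired with every length infinitely often. These targets are functions of $g$, so composing them with $\tau^n$ leaves them unchanged.

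Almost surely, then, $\nu_j(g)[-r,2r]$ is a limit point of $\mu_G^\omega[n,2r]$ as $n\to\infty$, for all $j$ and $r$. So every $\nu_j(g)$ is a long-run forecast. The set of long-run forecasts is closed, and by part (a) it is contained in $\Phi(g)$. It therefore equals $\Phi(g)$. ∎

**Proof of Theorem 2:** Suppose that $\Phi(g)=\{\nu_g\}$ almost surely. By Theorem 1(a) and compactness, $\mu_\theta[n,\ell]\to\nu_g[0,\ell]$ in every natural representation. The tail field is one of these, so uniqueness holds.

Conversely, let $d_\ell(g)$ be the diameter of $\{\nu[0,\ell]:\nu\in\Phi(g)\}$. If $g$ has several phases, then $d_\ell(g)>0$ for some $\ell$, since $\Phi(g)$ is closed under shifts.

For each $\ell$, take as a target the first $\nu_j(g)$ that satisfies
$$\|\nu_j(g)[0,\ell]-\mu_{\mathcal T}^\omega[0,\ell]\|\ge d_\ell(g)/3 .$$
It exists by density and the triangle inequality. Apply Lemma 5, listing each such target infinitely often with its length $\ell$.

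Composing $\mu_{\mathcal T}^\omega[0,\ell]$ with $\tau^n$ gives $\mu_{\mathcal T}^\omega[n,\ell]$, while $g$ is unchanged. Thus, almost surely and for every $\ell$,
$$\limsup_n\|\mu_G^\omega[n,\ell]-\mu_{\mathcal T}^\omega[n,\ell]\|\ge d_\ell(g)/3 .$$
Uniqueness therefore fails if $g$ has several phases with positive probability. ∎

### Proof of the Corollary

(a) Johansson, Öberg and Pollicott (2012, Theorems 2.2 and 2.5 and Proposition 2.6) prove the following. If $v_m(g)=o(m^{-1/2})$, then the law of the past after $n$ steps of the rule converges weakly to a limit that does not depend on the initial past. They state the condition for $\log g$, which is equivalent by positivity.

We check that this leaves only one phase. Let $f$ be a continuous function of the past, and let $f_n(x)$ be its expectation after $n$ steps from $x$. The continuous functions $f_n$ converge pointwise to a constant $c$.

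Given $\epsilon>0$, Baire's theorem provides an integer $n_0$ and a word $w$ such that $|f_n(x)-c|\le\epsilon$ whenever $n\ge n_0$ and $x$ ends in $w$. By positivity, the waiting time for $w$ has a geometric tail, uniformly over initial pasts. Stopping at that time shows that $f_n\to c$ uniformly. Hence $f(X_{\le t})$ has expectation $c$ under every phase and at every date, and the phase is unique.

(b) For every $p>2$, Berger, Hoffman and Sidoravicius (2018, Theorem 1) construct a rule on four outcomes with $\sum_mv_m(g)^p<\infty$ and several stationary phases. Since $v_m(g)$ is nonincreasing, $v_m(g)=O(m^{-1/p})$. By Fact A, the ergodic components of a stationary phase are phases of the same rule. Apply Theorem 2 to any stationary phase.

(c) Bramson and Kalikow (1993) construct a rule on two outcomes, say $\{0,1\}$, that has several stationary phases and for which $g(1\mid x)$ is nondecreasing in $x$.

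Take independent uniform variables $(U_t)_{t\in\mathbb Z}$. Start from the past consisting of ones at date $-n$, and set $X_{t+1}=1$ exactly when $U_{t+1}\le g(1\mid X_{\le t})$. The resulting paths decrease in $n$. By continuity, their limit satisfies the same recursion.

The limit is therefore a stationary phase in which $X_t$ is a function of $U_{\le t}$. Its tail is trivial, by Kolmogorov's zero-one law and Fact A. Apply Theorem 2. ∎

### Proof of Theorem 3

Write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information. Since types have trivial tails, every tail event is almost surely a function of $\theta$. Hence
$$I(\theta;X_1,\dots,X_N\mid\mathcal T)\le\sum_{t=0}^{N-1}\bigl[\operatorname{Ent}(X_{t+1}\mid H_t)-\operatorname{Ent}(X_{t+1}\mid H_t,\theta)\bigr]=o(N).$$
The last equality follows from learnability and the uniform continuity of entropy.

Let $Y_n=(X_{n+1},\dots,X_{n+\ell})$. For $M\ge\ell$, put
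$$\kappa_M=\operatorname{Ent}(Y_0\mid\mathcal T)-\operatorname{Ent}(Y_0\mid F_{\ge M+1}).$$
By reverse martingale convergence, $\kappa_M\to0$.

Let $J$ be a residue class modulo $M$ in $\{0,\dots,N-1\}$, and let $Y_J=(Y_n)_{n\in J}$. The chain rule, applied from the last window to the first, and stationarity give
$$\sum_{n\in J}\operatorname{Ent}(Y_n\mid\mathcal T)\le\operatorname{Ent}(Y_J\mid\mathcal T)+|J|\kappa_M .$$
Subadditivity gives $\sum_{n\in J}\operatorname{Ent}(Y_n\mid\theta)\ge\operatorname{Ent}(Y_J\mid\theta)$. Subtract, and sum over the $M$ classes:
$$\sum_{n=0}^{N-1}I(\theta;Y_n\mid\mathcal T)\le M\,I(\theta;X_1,\dots,X_{N+\ell}\mid\mathcal T)+N\kappa_M .$$
Divide by $N$, let $N\to\infty$, and then let $M\to\infty$. The average of $I(\theta;Y_n\mid\mathcal T)$ tends to zero. By Pinsker's inequality,
$$2E\|\mu_\theta[n,\ell]-\mu_{\mathcal T}^\omega[n,\ell]\|^2\le I(\theta;Y_n\mid\mathcal T),$$
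and Cauchy–Schwarz completes the proof. ∎

### Proof of Theorem 4

*The process.* We define a Markov chain $Y_t$ on the nonnegative integers, and set $X_t=1$ exactly when $Y_t>0$. There are special states $0=L_0<L_1<\cdots$. From $L_k$, the chain moves to $L_k+1$ with probability $c_k$ and to 0 otherwise. From any other state it moves up by one. Thus $Y_t$ is the time since the last zero.

Put $\delta_k=1/(k+2)$. The *$k$-modified chain* is the chain with $c_k$ replaced by $\delta_k$. Let $m_k$ be the expected time it takes to go from 0 to $L_k+1$. This is finite, and depends only on $L_0,\dots,L_k$ and $c_0,\dots,c_{k-1}$. We may therefore define recursively
$$K_k=\lceil m_k/\delta_k\rceil,\qquad L_{k+1}=L_k+K_k,\qquad c_k=\varepsilon2^{-k-2}e^{-L_{k+1}}\le\delta_k .$$

The chain is irreducible and aperiodic. Its return time $R$ to 0 takes the values $L_k+1$, and $P(R=L_{k+1}+1)\le c_k$. Hence $Ee^R<\infty$ and $ER<1+\varepsilon$.

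Take the stationary version. Then $\mu(X_1=1)=1-1/ER<\varepsilon$. An irreducible aperiodic chain whose return time has an exponential moment is geometrically ergodic (Meyn and Tweedie (1993), Theorem 15.0.1). Its stationary version then has exponentially decaying β-mixing coefficients (Bradley (2005), Theorem 3.7). This applies to $Y$, and hence to $X$.

*The representation.* Divide the positive dates into stages $k=1,2,\dots$. Stage $k$ consists of a gap of $k$ dates, followed by $B_k$ blocks of length $K_k$. The numbers $B_k$ are chosen below.

For a block of stage $k$, let $Q_i$ be the law generated by the $k$-modified chain, started from the current state. Its density is at most $(\delta_k/c_k)^{K_k}$. Apply Lemma 3, using for each block of stage $k$ the constants $\delta_k$ and
$$\eta_k=\delta_k(c_k/\delta_k)^{K_k}.$$
Let $\theta$ be the sequence of all flags.

*Learnability.* Throughout stage $k$, the forecast given $\theta$ and $\mathcal P_t$ is within $\delta_k$ of the forecast given $\mathcal P_t$ alone. The latter depends only on $Y_t$, which $H_t$ determines once a zero has been observed. Taking conditional expectations given $\theta$ and $H_t$ proves learnability.

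*Patterns.* Let $a_k$ be the last date of the gap in stage $k$, and let $\theta_{<k}$ be the flags of earlier stages. The remaining flags $\theta_{\ge k}$ are functions of $(Y_t)_{t\ge a_k}$ and independent randomness.

Fix a history $h$. For large $k$, the joint law of $(1_h,\theta_{<k})$ and $(\theta_{\ge k},X_{\ge a_k})$ is within $\beta_Y(k)$ of the product of its marginals, where $\beta_Y$ is the mixing coefficient of $Y$. Under that product, $1_h-P(h\mid\theta_{<k})$ is orthogonal to every bounded function of $(\theta,X_{\ge a_k})$. Therefore
$$E|P(h\mid\theta,F_{\ge a_k})-P(h\mid\theta_{<k})|\le2\beta_Y(k)\to0 .$$
Since $P(h\mid\theta_{<k})\to P(h\mid\theta)$, Fact C applies.

*Disagreement.* Consider a flagged block of stage $k$. Once the chain enters $L_k+1$ during the block, it cannot return to 0 before the block ends. Whatever the initial state, the expected number of zeros in the block is thus at most $m_k\le\delta_kK_k$.

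So the block contains a date $n$ with $\mu_\theta(X_n=1)\ge1-\delta_k$. Let $D_\theta$ consist of the first such date in each flagged block. This gives property 2.

*Counting.* Let $N_k$ be the last date of stage $k$, and put $r_k=\min_{1\le j\le k}\eta_j/K_j$. For $k\ge2$, choose $B_{k-1}$ so large that every $N>N_{k-1}$ satisfies
$$N\ge2(k^2+K_k)\quad\text{and}\quad r_k\ge4\max(\varepsilon_N,N^{-1/2}).$$
For $N_{k-1}<N\le N_k$, the expected number of flagged blocks completed by date $N$ is at least
$$r_k(N-k^2-K_k)\ge2\max(\varepsilon_NN,\sqrt N).$$
The flags are independent. By Chernoff's bound, this number falls below half its mean with probability at most $e^{-\sqrt N/4}$. Borel–Cantelli shows that $D_\theta$ is almost surely infinite and satisfies property 1. ∎
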